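# Permutahedra of Point Sets Not Concentrated on a Line Need Nearly Quadratic Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $Y$ be a set of $n$ distinct points in $\mathbb R^d$, and let $P(Y)$ be the convex hull of the $n!$ orderings of $Y$. For collinear $Y$, Goemans obtained from sorting networks an optimal extended formulation of size $\Theta(n\log n)$. We prove that if every line misses at least $m$ points of $Y$, then every linear extended formulation of $P(Y)$ has at least $mn^{1-o(1)}$ inequalities. In particular, if every line misses a fixed fraction of $Y$, the formulation by doubly stochastic matrices, with $n^2$ inequalities, is optimal up to a factor $n^{o(1)}$. This holds already in the plane, where $P(Y)$ has dimension less than $2n$.

**Keywords** Permutahedron, extended formulations, Birkhoff polytope, multivariate majorization

**Mathematics Subject Classification** 90C10, 52B12

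## 1 Introduction

The standard way to model an assignment of $n$ items to $n$ places uses a doubly stochastic matrix, at a cost of $n^2$ inequalities. Often the model only needs the coordinates of the place given to each item. If the places form a set $Y\subset\mathbb R^d$, the relevant polytope is then a projection $P(Y)$ of the Birkhoff polytope of dimension less than $dn$, which we call a *vector permutahedron*. It describes multivariate majorization [9, Chapter 15], and linear optimization over it is the assignment problem with squared Euclidean costs.

For $d=1$, Goemans [5] showed that the matrix can be replaced by a sorting network. With the network of Ajtai, Komlós and Szemerédi [1] this takes $O(n\log n)$ inequalities, and he proved by counting vertices that this is optimal. His lower bound holds in every dimension. It leaves open whether some analogue of a sorting network gives a near-linear formulation for places in the plane, for instance on a grid or a circle.

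We show that there is no such analogue unless almost all the places are collinear. If every line misses at least $m$ points of $Y$, then $mn^{1-o(1)}$ inequalities are necessary. The points need not be generic, and the formulation need not be symmetric or have small coefficients. For example, the ranks $\pi(i)$ of a permutation can be modelled with $O(n\log n)$ inequalities, but the ranks together with their parities, or with their squares, need $n^{2-o(1)}$.

The proof uses inequalities that come from cutting $Y$ by a line. For each cut and each assignment, we take the inequality that would be tight if two particular items on opposite sides of the cut were exchanged. Some facet of the extension must certify that it is not tight. We construct about $mn$ cuts and show that, on average over the assignments, one facet can do this for only $n^{o(1)}$ of them.

Section 2 states the result and reduces it to a probabilistic statement and a geometric one. These are proved in Sections 3 and 4. The last section discusses related work and what remains open.

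## 2 Lower Bound for Vector Permutahedra

An *extended formulation* of a polyhedron $R$ is a polyhedron $Q$ that projects onto $R$. The *extension complexity* $\operatorname{xc}(R)$ is the least number of facets of such a $Q$. Throughout, $C$ denotes a sufficiently large constant, which may change from one occurrence to the next. We write $S-a+b$ for $(S\setminus\{a\})\cup\{b\}$.

Let $Y\subset\mathbb R^d$ consist of $n\ge3$ distinct points. An *arrangement* is a bijection $\sigma:Y\to[n]$. We think of $\sigma(p)$ as the *item* placed on the point $p$. Put $x^\sigma=(\sigma^{-1}(1),\dots,\sigma^{-1}(n))\in(\mathbb R^d)^n$ and
$$P(Y)=\operatorname{conv}\{x^\sigma:\sigma\text{ an arrangement}\}.$$
This is a linear image of the Birkhoff polytope, so $\operatorname{xc}(P(Y))\le n^2$.

Let $D(Y)$ be the set of $x\in(\mathbb R^d)^n$ such that, for every affine function $\ell:\mathbb R^d\to\mathbb R$, the vector $(\ell(x_i))_{i\in[n]}$ is a convex combination of permutations of $(\ell(p))_{p\in Y}$. Clearly $P(Y)\subseteq D(Y)$. Our bound applies to every polyhedron between the two.

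**Theorem 1** *Let $Y\subset\mathbb R^d$ consist of $n\ge 3$ distinct points, and suppose that every line misses at least $m$ of them. Then every polyhedron $R$ with $P(Y)\subseteq R\subseteq D(Y)$ satisfies*
$$\operatorname{xc}(R)\ \ge\ mn\,\exp\!\big(-C\sqrt{\ln n\,\ln\ln n}\big),$$
*where $C$ is an absolute constant.*

**Corollary 1** *Fix $\varepsilon>0$. If no line contains more than $(1-\varepsilon)n$ of the $n$ distinct points of $Y$, then $\operatorname{xc}(P(Y))=n^{2-o(1)}$.*

This covers square grids, regular polygons, all sets with no three points collinear, and the set $\{(j,j\bmod 2):j\in[n]\}$.

A *cut* is a triple $\alpha=(H_\alpha,u_\alpha,z_\alpha)$ with $u_\alpha\in H_\alpha\subset Y$ and $z_\alpha\in Y\setminus H_\alpha$, for which some affine function $\ell_\alpha$ satisfies
$$\ell_\alpha\le0\text{ on }H_\alpha,\qquad \ell_\alpha\ge0\text{ on }Y\setminus H_\alpha,\qquad \ell_\alpha(u_\alpha)<\ell_\alpha(z_\alpha).$$

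Suppose that we are given a collection of cuts and, for each cut $\alpha$ in it, a family $\mathcal V_\alpha$ of subsets of $[n]$. We say that $\alpha$ *fires* in $\sigma$ if $\sigma(H_\alpha)\in\mathcal V_\alpha$. An arrangement is *free* if no cut fires in it. The pair $(\sigma,\alpha)$ is *critical* if $\sigma$ is free and
$$\sigma(H_\alpha)-\sigma(u_\alpha)+\sigma(z_\alpha)\in\mathcal V_\alpha .$$

The first lemma is a form of the covering bound of Yannakakis [14].

**Lemma 1** *Consider a collection of $M$ cuts. Suppose that for every choice of the families $\mathcal V_\alpha$ there are at most $\Lambda\, n!$ critical pairs. Then $\operatorname{xc}(R)\ge M/\Lambda$ for every polyhedron $R$ with $P(Y)\subseteq R\subseteq D(Y)$.*

*Proof* Let $Q$ project onto $R$, and choose a preimage $q^\sigma\in Q$ of each $x^\sigma$. For a cut $\alpha$ and a set $S\subset[n]$ of size $|H_\alpha|$, the inequality
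$$\sum_{i\in S}\ell_\alpha(x_i)\ \ge\ \sum_{p\in H_\alpha}\ell_\alpha(p)$$
is valid for $D(Y)$. It defines a nonempty face $F_{\alpha,S}$ of $Q$, which contains $q^\sigma$ whenever $\sigma(H_\alpha)=S$. With a facet $F$ of $Q$ we associate the families $\mathcal V_\alpha=\{S:F_{\alpha,S}\subseteq F\}$. For these families, $\sigma$ is free whenever $q^\sigma\notin F$.

Now take any pair $(\sigma,\alpha)$ and let $S=\sigma(H_\alpha)-\sigma(u_\alpha)+\sigma(z_\alpha)$. The inequality has slack $\ell_\alpha(z_\alpha)-\ell_\alpha(u_\alpha)>0$ at $x^\sigma$. Since $F_{\alpha,S}$ is an intersection of facets, some facet contains it and misses $q^\sigma$. The pair $(\sigma,\alpha)$ is critical for that facet. There are $M\,n!$ pairs, and each facet accounts for at most $\Lambda\,n!$. □

Our cuts will be the leaves of a tree. Let $t\ge8$ and $h\ge1$ be integers, and put $N=2(4t)^h$. A *sweep tree* of width $t$ and depth $h$ consists of the following.

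- Two disjoint sets $L,T\subset Y$, each of size $N$.
- A rooted tree with at most $n^2$ leaves, all at depth $h$. Each leaf $\alpha$ is a cut with $L\subseteq H_\alpha$, $T\cap H_\alpha=\emptyset$ and $u_\alpha,z_\alpha\notin L\cup T$.
- For each internal node, a placement of its children in distinct cells of an array with $t$ columns and any number of rows. At this node, a leaf below it has the row and column of the child it descends from.
- For each row of a node at depth $i$, disjoint *blocks* $B_1,\dots,B_t\subset Y\setminus(L\cup T)$ of size $N/(4t)^{i+1}$. No block contains any of the points $u_\alpha,z_\alpha$.

We require three properties.

**(S1)** If at some node the leaf $\alpha$ is in an earlier row than the leaf $\beta$, then $u_\alpha,z_\alpha\in H_\beta$ and $u_\beta,z_\beta\notin H_\alpha$.

**(S2)** If at some node $\alpha$ is in column $j$, then $H_\alpha$ contains the blocks $B_1,\dots,B_{j-1}$ of its row and is disjoint from $B_{j+1},\dots,B_t$.

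**(S3)** Each leaf $\alpha$ has a *side*, left or right, with the following property. At every ancestor of $\alpha$, no leaf $\beta$ in the row of $\alpha$ and in a column strictly on that side has both $z_\alpha\in H_\beta$ and $u_\alpha\notin H_\beta$.

**Theorem 2** *For the leaves of a sweep tree of width $t$ and depth $h$, and any families $\mathcal V_\alpha$, there are at most $t^3(C\ln^2n)^{h+1}\,n!$ critical pairs.*

**Theorem 3** *Let $Y\subset\mathbb R^2$ consist of $n$ distinct points, and let $n-m$ be the largest number of them on a line. Let $t\ge8$ and $h\ge1$.*

1. *If $m<n/2$ and $8(4t)^h\le m$, there is a sweep tree of width $t$ and depth $h$ with $\lfloor n/8\rfloor\, t^h$ leaves.*
2. *If $m\ge n/2$ and $C^ht^{h+3}\le n$, there is one with at least $t^{2h}/4$ leaves.*

*Proof of Theorem 1* We may assume that $n$ is large, that $m\ge1$, and that some line misses exactly $m$ points. A generic linear map to $\mathbb R^2$ is injective on $Y$ and creates no new collinear triples, and cuts of the image pull back to cuts of $Y$. So Theorem 3 applies in any dimension.

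Let $t=\lceil\exp\sqrt{\ln n\ln\ln n}\rceil$. Applying a generic linear functional to each $x_i$ maps $R$ onto a permutahedron with $n!$ vertices. Hence $\operatorname{xc}(R)\ge\log_2 n!\ge n-1$ by [5, Theorem 1], which settles the case $m<32t$.

Otherwise, take the largest $h$ allowed by the relevant part of Theorem 3. Then $1\le h\le\ln n/\ln t$, so $(C\ln^2 n)^{h+1}=t^{O(1)}$. By the maximality of $h$, the tree has at least $mn/t^{O(1)}$ leaves. Theorem 2 and Lemma 1 give $\operatorname{xc}(R)\ge mn/t^{O(1)}$. □

## 3 Counting Critical Pairs

We first study a single row. Let $L,B_1,\dots,B_t,T$ be disjoint subsets of $Y$ with $|L|=|T|=N$, $|B_j|=s$, $t\ge 8$ and $ts\le N$. In the next two lemmas $N$ is otherwise arbitrary.

A *test in column $j$* is a pair $(H,\mathcal V)$, where $H\subseteq Y$ contains $B_1,\dots,B_{j-1}$ and is disjoint from $B_{j+1},\dots,B_t$, and $\mathcal V$ is a family of subsets of $[n]$. We fix any collection of tests in each column, and let $\tau$ be a uniformly random arrangement.

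"With high probability" means with probability at least $1-n^{-\gamma}$, where $\gamma$ is any constant chosen in advance and $C$ may depend on $\gamma$. We can therefore take union bounds over polynomially many such statements.

The next lemma says that if there are enough items whose removal sets off few columns, then the removal of a typical item also sets off few columns.

**Lemma 2** *Suppose that $L\subseteq H$ for every test, and that $s\kappa\ge CN\ln n$. For $a\in\tau(L)$, let $c(a)$ be the number of columns having a test with $\tau(H)-a\in\mathcal V$. With high probability the following holds for all $k\ge0$: if $c(a)\le k$ for at least $\kappa$ items $a\in\tau(L)$, then the average of $c$ over $\tau(L)$ is at most $C(k+1)\ln n$.*

*Proof* It suffices to treat one integer $k\le t$. Column $t$ contributes at most 1 to $c$. We treat the columns $j<t$ of each parity separately, and all column indices below belong to one such class.

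Condition on the items outside $L\cup B_1\cup\dots\cup B_t$, and reveal $\tau$ on $B_t,B_{t-1},\dots,B_1$ in this order. Write
$$S_j=\tau(L\cup B_1\cup\dots\cup B_{j+1}),\qquad R_j=\tau(L\cup B_1\cup\dots\cup B_{j-1}).$$
For $a\in R_j$, let $e_j(a)\in\{0,1\}$ indicate that some test in column $j$ has $\tau(H)-a\in\mathcal V$. This value depends only on the set $R_j-a$ and on the restriction of $\tau$ to $B_j$. Let
$$K_j=\Big\{a\in S_j:\sum_{j'>j}e_{j'}(a)\le k\Big\}.$$
The sets $S_j$ and $K_j$ are known just before $B_{j+1}$ is revealed. Let $\mathbb E_j$ denote expectation conditioned on what is known at that moment. If $|K_j|\ge\kappa$, put
$$f_j=\frac1{|R_j|}\sum_{a\in R_j}e_j(a),\qquad g_j=\frac1{|K_j|}\sum_{a\in K_j\cap R_j}e_j(a).$$
Otherwise put $f_j=g_j=0$. We claim that
$$\mathbb E_jg_j\ \ge\ \tfrac14\big(\mathbb E_jf_j-1/n\big).\tag{1}$$

Assume $|K_j|\ge\kappa$. Choose $a$ uniformly in $R_j$ and let $D=\tau(B_{j+1})+a$. Then $D$ is a uniform $(s+1)$-subset of $S_j$. Given $D$ and the restriction of $\tau$ to $B_j$, the value $e_j(a)$ is determined and $a$ is uniform in $D$. Therefore
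$$\mathbb E_jg_j=\frac{|R_j|}{|K_j|}\,\mathbb E_j\!\left[e_j(a)\,\frac{|K_j\cap D|}{s+1}\right].$$
The mean of $|K_j\cap D|$ is $(s+1)|K_j|/|S_j|\ge s\kappa/(2N)$. By the Chernoff bound for sampling without replacement [6], it falls below half its mean with probability at most $1/n$. Since $\mathbb E_je_j(a)=\mathbb E_jf_j$ and $|R_j|\ge|S_j|/2$, this proves (1).

Let $Z_j=f_j/32-g_j/2$. As $f_j,g_j\in[0,1]$,
$$e^{Z_j}\le1+Z_j+Z_j^2\le1+f_j/16-g_j/4 .$$
By (1), $\mathbb E_je^{Z_j}\le1+1/n$, and so $\mathbb E\exp(\sum_jZ_j)\le e$. Markov's inequality shows that, with high probability,
$$\sum_jf_j\le16\sum_jg_j+C\ln n .\tag{2}$$

The sets $K_j$ are nested, so the items can be listed so that every $K_j$ is an initial segment. The $i$th item contributes to at most $k+1$ of the numbers $g_j$, each time at most $1/i$. Hence $\sum_jg_j\le(k+1)(1+\ln n)$.

Finally, suppose that at least $\kappa$ items of $\tau(L)$ have $c(a)\le k$. They lie in every $K_j$. Since $|R_j|\le2N$, the average of $e_j$ over $\tau(L)$ is at most $2f_j$, and (2) completes the proof. □

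Taking complements and reversing the order of the blocks gives the *mirror form* of Lemma 2. In it, every test has $T\cap H=\emptyset$, the item $b$ ranges over $\tau(T)$, and we count columns having a test with $\tau(H)+b\in\mathcal V$.

**Lemma 3** *Suppose that $L\subseteq H$ and $T\cap H=\emptyset$ for every test, that $1\le\kappa\le N$, and that $s\kappa\ge Ct^2N\ln n$. Let $c_0$ be the number of columns having a test with $\tau(H)\in\mathcal V$. For $(a,b)\in\tau(L)\times\tau(T)$, let $c(a,b)$ be the number of columns having a test with $\tau(H)-a+b\in\mathcal V$.*

*With high probability the following holds: if the bipartite graph of pairs with $c(a,b)=0$ has a nonempty subgraph of minimum degree at least $\kappa$, then $c_0\le C\ln^2n$.*

*Proof* Let $\bar c$ be the average of $c(a,b)$ over all pairs. We first bound $\bar c$ and then compare it with $c_0$.

For each $p\in T$, apply Lemma 2 to the tests $(H\cup\{p\},\mathcal V)$. For each $p\in L$, apply its mirror form, with $\kappa/2$ in place of $\kappa$, to the tests $(H\setminus\{p\},\mathcal V)$. Assume that all these conclusions hold and that the subgraph exists.

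Let $W$ be the set of vertices of the subgraph in $\tau(T)$, so $|W|\ge\kappa$. For $b\in W$, Lemma 2 with $k=0$ shows that the average of $c(a,b)$ over $a$ is at most $C\ln n$. Let $k(a)$ be the average of $c(a,b)$ over $b\in W$. Then the average of $k(a)$ is at most $C\ln n$.

For each $a$, at least $\kappa/2$ items $b$ have $c(a,b)\le2k(a)$. By the mirror form, the average of $c(a,b)$ over all $b\in\tau(T)$ is at most $C(2k(a)+1)\ln n$. Averaging over $a$ gives $\bar c\le C\ln^2n$.

It remains to show that, with high probability,
$$c_0\le2\bar c+C\ln n.\tag{3}$$
For $1<j<t$, let $X_j$ indicate that column $j$ is counted by $c_0$. Number the points of each block and fix $r,r'\in[s]$. Let $\pi_j$ be the transposition of the $r$th point of $B_{j-1}$ and the $r'$th point of $B_{j+1}$. Let $X_j'$ be the value of $X_j$ for the arrangement $\tau\circ\pi_j$.

Restrict $j$ to one residue class modulo 3. The transpositions $\pi_j$ are then disjoint. Each exchanges $X_j$ with $X_j'$ and leaves the other pairs $(X_{j'},X'_{j'})$ unchanged. Conditioned on the orbit of $\tau$ under these transpositions, the pairs $(X_j,X_j')$ are therefore independent and symmetric.

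Since $\frac12(\frac32+\frac49)<1$, each variable $(3/2)^{X_j-2X_j'}$ has conditional expectation at most 1. Markov's inequality and a union bound give, with high probability, for all $r,r'$,
$$\sum_{1<j<t}X_j\ \le\ 2\sum_{1<j<t}X_j'+C\ln n.\tag{4}$$

Now fix $j$. Let $U=\tau(L\cup B_1\cup\dots\cup B_{j-1})$ and $U'=\tau(B_{j+1}\cup\dots\cup B_t\cup T)$. Condition on these two sets and on the positions of all other items. For $(a,b)\in U\times U'$, let $e(a,b)$ indicate that some test in column $j$ has $\tau(H)-a+b\in\mathcal V$. This is now a fixed matrix.

The average of $X_j'$ over $r,r'$ is the average of $e$ on $\tau(B_{j-1})\times\tau(B_{j+1})$. The contribution of column $j$ to $\bar c$ is the average of $e$ on $\tau(L)\times\tau(T)$. Each of these submatrices has a uniformly random set of at least $s$ rows and an independent uniformly random set of at least $s$ columns.

We have $s\ge Ct^2\ln n$. Apply Hoeffding's inequality [6], first to the rows and then to the columns. With high probability both averages are within $1/t$ of the average of the whole matrix. Averaging (4) over $r,r'$ now gives (3). □

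*Proof of Theorem 2* We charge the critical pairs to arrangements, and then bound the charge that one arrangement can receive.

Fix a leaf $\alpha$ and write $u=u_\alpha$, $z=z_\alpha$, $L'=L\cup\{u\}$ and $T'=T\cup\{z\}$. Two arrangements are in the same *class* if they differ only by permutations within $L'$ and within $T'$. For every leaf $\beta$, put $H_\beta^*=(H_\beta\cup\{u\})\setminus\{z\}$. The set $S_\beta=\tau(H_\beta^*)$ depends only on the class of $\tau$.

Let $\bar\tau$ be obtained from $\tau$ by exchanging the items $a=\tau(u)$ and $b=\tau(z)$. There are four kinds of leaves $\beta$:

| kind | $H_\beta\cap\{u,z\}$ | $\tau(H_\beta)$ | $\bar\tau(H_\beta)$ |
|---|---|---|---|
| 1 | $\emptyset$ | $S_\beta-a$ | $S_\beta-a$ |
| 2 | $\{u\}$ | $S_\beta$ | $S_\beta-a+b$ |
| 3 | $\{u,z\}$ | $S_\beta+b$ | $S_\beta+b$ |
| 4 | $\{z\}$ | $S_\beta-a+b$ | $S_\beta$ |

Within a class, whether $\bar\tau$ is free thus depends only on $(a,b)$. Let $G$ be the bipartite graph on $\tau(L')\cup\tau(T')$ formed by the pairs $(a,b)$ for which it is. The pair $(\bar\tau,\alpha)$ is critical exactly when $S_\alpha\in\mathcal V_\alpha$ and $(a,b)\in E(G)$. So a class with $S_\alpha\in\mathcal V_\alpha$ accounts for $(N!)^2|E(G)|$ critical pairs, and the other classes account for none.

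For each power of two $\kappa\le N+1$, put $s(\kappa)=Ct^2N\ln n/\kappa$. Call a node *$\kappa$-large* if its blocks have size at least $s(\kappa)$. At each $\kappa$-large ancestor of $\alpha$, consider the row containing $\alpha$. By (S2), its leaves $\beta$ give tests $(H_\beta^*,\mathcal V_\beta)$ for the sets $L',B_1,\dots,B_t,T'$. Apply Lemma 2 to the tests of kind 1, Lemma 3 to those of kind 2, and the mirror form of Lemma 2 to those of kind 3.

The conclusions depend only on the class. We may arrange that they all hold, for all $\kappa$ and all such ancestors, outside a fraction $n^{-2}$ of the classes. Summed over all $\alpha$, the exceptional classes account for at most $n!$ critical pairs, and we discard them.

Consider a remaining class with $S_\alpha\in\mathcal V_\alpha$. Delete the vertices of $G$ one at a time, always choosing one of minimum degree. The degrees at the time of deletion sum to $|E(G)|$.

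Suppose that a vertex is deleted with degree $\delta\ge1$, and let $\kappa$ be the power of two with $\kappa\le\delta<2\kappa$. Then $G$ has a subgraph of minimum degree at least $\kappa$, and in particular at least $\kappa$ non-isolated vertices in each part. By the table and the three lemmas, the following hold in the row of $\alpha$ at every $\kappa$-large ancestor.

- Leaves of kind 2 fire in at most $C\ln^2n$ columns, for every $\tau$ in the class.
- Leaves of kind 1 fire in at most $C\ln n$ columns, on average over $a=\tau(u)$.
- Leaves of kind 3 fire in at most $C\ln n$ columns, on average over $b=\tau(z)$.

Suppose first that the deleted vertex is $b\in\tau(T')$. There are $h\le\ln n$ ancestors. By Markov's inequality, for at least half of the $N+1$ items $a\in\tau(L')$, leaves of kind 1 fire in at most $C\ln^2n$ columns at each $\kappa$-large ancestor. Give a charge $4\kappa/N$ to every $\tau$ in the class for which $\tau(z)=b$ and $\tau(u)$ is such an item. These charges total at least $\delta(N!)^2$.

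For a suitable $w=C\ln^2n$, each arrangement $\tau$ so charged has three properties.

**(P1)** The leaf $\alpha$ fires in $\tau$.

**(P2)** No leaf $\beta$ with $u_\alpha,z_\alpha\in H_\beta$ fires in $\tau$.

**(P3)** At each $\kappa$-large ancestor, in the row of $\alpha$, at most $w$ columns on the side of $\alpha$ contain a leaf that fires in $\tau$.

Here (P2) holds because $b$ is not isolated in $G$, so $S_\beta+b\notin\mathcal V_\beta$ for all leaves of kind 3. For (P3), note also that (S3) excludes kind 4 on that side.

If the deleted vertex is $a\in\tau(L')$, we proceed symmetrically, keeping $\tau(u)=a$ and varying $\tau(z)$. The charged arrangements then satisfy (P1), (P3) and

**(P2′)** No leaf $\beta$ with $u_\alpha,z_\alpha\notin H_\beta$ fires in $\tau$.

Do this for all $\alpha$. The total charge is at least the number of critical pairs that were not discarded.

Now fix $\tau$. Fix also $\kappa$, a side, and one of the two ways of charging. Let $\mathcal A$ be the set of leaves with this side that charge $\tau$ in this way with this $\kappa$. Each does so once, since the deleted vertex must be $\tau(z_\alpha)$ in the first way and $\tau(u_\alpha)$ in the second.

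All members of $\mathcal A$ fire in $\tau$. By (S1) and (P2) or (P2′), the members of $\mathcal A$ below any node lie in a single row. They therefore occupy at most $t$ of its children. At a $\kappa$-large node they occupy at most $w+1$ children: apply (P3) to a member in the last occupied column if the side is left, and in the first if it is right.

The block sizes are $2(4t)^i$ for $0\le i<h$. If $e$ of them are smaller than $s(\kappa)$, then $t^e\le t\,s(\kappa)$. Hence $|\mathcal A|\le(w+1)^h\,t\,s(\kappa)$, and the charge from $\mathcal A$ is at most
$$(w+1)^h\,t\,s(\kappa)\cdot\frac{4\kappa}N\ \le\ Ct^3(w+1)^h\ln n .$$
There are $O(\ln n)$ such sets $\mathcal A$ for each $\tau$, and the theorem follows. □

## 4 Constructing Sweep Trees

*Proof of Theorem 3, part 1* Here $N\le m/4<n/8$, and some line contains more than $n/2$ points of $Y$. Order these points along the line. Let $L$ be the first $N$ and $T$ the last $N$. From those in between, choose $\lfloor n/8\rfloor$ disjoint pairs $(u_i,z_i)$ of consecutive points, in order, and let $p_i$ be the midpoint of the $i$th pair. Let $W$ be a set of $N$ points of $Y$ strictly on one side of the line.

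The root has one row for each pair, and every other internal node has a single row. For row $i$ of the root, order $W$ by the angle at $p_i$ measured from the ray towards $u_i$, breaking ties arbitrarily. Take as blocks $t$ successive intervals of the required size in this order. Each block gives a child, whose blocks are successive subintervals of it, and so on.

For a leaf, choose a point $q$ of its interval. Let $\ell$ be an affine function that vanishes on the line $p_iq$ and is negative at $u_i$. Let $H$ consist of the points of $Y$ with $\ell<0$, together with the initial segment of $W$ ending at $q$. Then $(H,u_i,z_i)$ is a cut, and (S1) and (S2) are immediate. Every $H$ meets the original line in an initial segment, so (S3) holds for either side. □

For part 2 we adapt a construction of Pach, Rubin and Tardos [11], which they used to find many pairwise crossing segments. It relaxes the mutually avoiding sets of Aronov et al. [2]. The next two lemmas follow their ideas. We include proofs because we allow collinear points and need a constant fraction of all branches of the recursion.

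For disjoint finite sets $A,B\subset\mathbb R^2$, let $\iota(A,B)$ be the number of pairs in $A$ whose line meets $\operatorname{conv}B$, plus the number of pairs in $B$ whose line meets $\operatorname{conv}A$.

We use the planar case of Matoušek's partition theorem [10]. For $2\le s<m$, any $m$ points can be partitioned into classes of size at least $s$ and less than $2s$, each contained in a relatively open simplex of dimension at most two, so that every line crosses $O(\sqrt{m/s})$ of these simplices. A line *crosses* a simplex if it meets it without containing it.

**Lemma 4** *Suppose that every line misses at least $m$ points of $Y\subset\mathbb R^2$. Let $0<\varepsilon<1$, and let $M$ be a positive integer with $m\ge CM/\varepsilon^2$. Then there are sets $A,B\subset Y$ of size $M$, strictly separated by a line, with $\iota(A,B)\le\varepsilon M^2$.*

*Proof* If two lines each contain more than $2M$ points, choose on each line $M$ points strictly on one side of the other. These two sets have disjoint convex hulls and $\iota=0$.

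Otherwise, we can choose $m$ points of $Y$ with at most $2M$ on any line. Partition them with $s=2M+1$, and let $r=m/s$. There are more than $r/2$ classes. None is collinear, so every line meets the convex hulls of only $O(\sqrt r)$ classes.

Keep $2M$ points of each class. By averaging, two of the resulting sets have $\iota=O(M^2/\sqrt r)$, which is at most $\varepsilon M^2$. Order both along a generic direction. Keep the first $M$ points of the set whose $M$th point comes first, and the last $M$ points of the other. These are strictly separated, and $\iota$ has not increased. □

Choose coordinates so that $A$ lies strictly to the left of the vertical axis and $B$ strictly to the right. Put $\Delta(p,q,y)=\det(q-p,y-p)$. This function is alternating and affine in each argument. For $p$ on the left and $q$ on the right, it is negative exactly when $y$ is below the line $pq$.

For $p,p'\in A$, write $p\prec p'$ if $\Delta(p',q,p)<0$ for all $q\in B$. For $q,q'\in B$, write $q\prec q'$ if $\Delta(p,q',q)<0$ for all $p\in A$. Each condition compares the slopes of two lines through a common point, so both relations are strict partial orders. They have $\iota(A,B)$ incomparable pairs in total.

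Call $(A,B)$ *good* if $|A|=|B|=M$ and $\iota(A,B)\le M^2/(32t)$.

**Lemma 5** *Let $(A,B)$ be good, with $M$ divisible by $4t$. There are subsets $A_1\prec\dots\prec A_t$ of $A$ and $B_1\prec\dots\prec B_t$ of $B$, all of size $M/(4t)$, and they satisfy*
$$\sum_{i,j}\iota(A_i,B_j)\le\iota(A,B).$$

*Proof* Let $s=M/(4t)$. Discard the points of $A$ that are incomparable with more than $s/2$ others. There are at most $4\iota(A,B)/s\le M/2$ of them. List the rest in a linear extension of $\prec$.

If two listed points are incomparable, every point between them is incomparable with one of the two. So fewer than $s$ points lie between them. Divide the first $2ts$ points into $2t$ runs of length $s$ and keep every other run. This gives $A_1\prec\dots\prec A_t$. Treat $B$ in the same way.

For $j<j'$ and $p\in A$, we have $\Delta(p,q',q)<0$ for all $q\in\operatorname{conv}B_j$ and $q'\in\operatorname{conv}B_{j'}$. Hence a line through $p$ meets at most one of the sets $\operatorname{conv}B_j$. The same holds with $A$ and $B$ exchanged. Each pair is therefore counted at most once in the sum, and only if it is counted by $\iota(A,B)$. □

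*Proof of Theorem 3, part 2* Apply Lemma 4 with $M=2(4t)^{h+1}$ and $\varepsilon=1/(16^{h+3}t)$. The hypotheses $m\ge n/2$ and $C^ht^{h+3}\le n$ allow this.

Grow a tree of depth $h+1$ from the resulting pair. Split each node by Lemma 5, place the pair $(A_i,B_j)$ in row $i$ and column $j$, and discard it if it is not good. Every row of the node has the blocks $B_1,\dots,B_t$.

The sets at depth $i$ have size $M/(4t)^i$, and the values of $\iota$ at that depth sum to at most $\varepsilon M^2$. So at most $32t\varepsilon(4t)^{2i}$ pairs are discarded there. Each costs $t^{2(h+1-i)}$ of the $t^{2(h+1)}$ possible leaves. The fraction of leaves lost is at most
$$\sum_{i=0}^{h+1}32t\varepsilon\,16^i<\frac12 .$$
Columns 1 and $t$ of the root account for a fraction at most $2/t\le1/4$. Hence some child of the root in another column has at least $t^{2h}/4$ surviving descendants at depth $h+1$. Take its subtree as our tree, omitting nodes with no such descendant. Take the blocks $B_1$ and $B_t$ of the old root as $L$ and $T$. They have size $N$.

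A leaf $\alpha$ is a good pair of two-element sets, so it has $\iota=0$. Write its left set as $\{u_\alpha\prec z_\alpha\}$. Let $p_\alpha$ be the midpoint of these two points, and let $q_\alpha$ be a point of its right set. Put
$$\ell_\alpha(y)=\Delta(p_\alpha,q_\alpha,y),\qquad H_\alpha=\{y\in Y:\ell_\alpha(y)\le0\}.$$
Then $\ell_\alpha(u_\alpha)<0<\ell_\alpha(z_\alpha)$, so this is a cut.

If $\alpha$ descends from the child $(A_i,B_j)$ of a node, then $p_\alpha\in\operatorname{conv}A_i$ and $q_\alpha\in B_j$. Hence $\ell_\alpha$ is negative on $A_{i'}$ for $i'<i$ and on $B_{j'}$ for $j'<j$, and positive on the later sets. This gives (S1) and (S2), as well as $L\subseteq H_\alpha$ and $T\cap H_\alpha=\emptyset$.

For (S3), let $\lambda_\alpha$ be the function whose graph is the line $p_\alpha q_\alpha$. Suppose that $z_\alpha\in H_\beta$ and $u_\alpha\notin H_\beta$. Then the affine function $\lambda_\beta-\lambda_\alpha$ is positive at the abscissa of $z_\alpha$ and negative at that of $u_\alpha$. Both abscissae are negative.

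If $z_\alpha$ lies to the right of $u_\alpha$, the difference is therefore positive at all positive abscissae, and $q_\alpha\in H_\beta$. By (S2), $\beta$ cannot be in a column to the left of $\alpha$, so we give $\alpha$ the side left. If $z_\alpha$ lies to the left of $u_\alpha$, then likewise $q_\alpha\notin H_\beta$, and we give $\alpha$ the side right. If the abscissae are equal, no such $\beta$ exists. □

## 5 Related work and open questions

Two quadratic lower bounds are close to ours. Fiorini, Kaibel, Pashkovich and Theis [4] showed that the Birkhoff polytope, whose dimension is itself quadratic, has no smaller extension when $n$ is large. Pashkovich [12] showed that symmetric extensions of the ordinary permutahedron have size $\Omega(n^2)$. For unrestricted extensions of $P(Y)$ with $d$ fixed, we know of no earlier bound above the $\Omega(n\log n)$ of [5].

Goemans' construction was extended to reflection groups by Kaibel and Pashkovich [7], applied to relaxations of ordering problems by Lim and Wright [8], and recast as a communication protocol by Szusterman [13]. Corollary 1 shows that the saving of almost a factor $n$ exploited in [8] has no counterpart when every line misses a fixed fraction of the places.

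Theorem 1 matches the upper bound $n^2$, up to a factor $n^{o(1)}$, when $m=n^{1-o(1)}$. We do not know whether that factor can be removed. For smaller positive $m$ we have no matching upper bound, even when a single point lies off the line. Finally, our argument concerns only linear formulations. For semidefinite lifts of the ordinary permutahedron, see Bhardwaj [3].
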